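\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\full}{\textsf{FULL}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{Which Finite Models of Knowledge and Belief\\ Can Agents Build by Communicating?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bjorndahl and Sink showed that every relational model for knowledge and belief can be simulated by a simplicial model, whose worlds consist only of the agents' perspectives. We determine when the agents can produce those perspectives themselves. They start with no information, follow a finite synchronous protocol over a given family of channels, and remember everything they see. The resulting complex must simulate a given finite model, including the distributed knowledge of a given list of coalitions. For every choice of channels and coalitions, we prove that two elementary frame conditions are necessary and sufficient. For simplicial models and pairwise private channels these reduce to one: the distributed knowledge modalities of two listed coalitions must commute whenever the two together contain all agents. On connected networks, the same method characterizes the finite joint distributions that can be sampled with arbitrarily small error against passive coalitions, with no assumption of an honest majority. Finally, we identify the networks for which Bjorndahl and Sink's axiom system is complete.
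\end{abstract}

\section{Introduction} \label{sec:int}

In simplicial semantics a possible world is a list of perspectives, one for each agent, and a complex records which lists can occur \cite{GLR,KaSC}. Bjorndahl and Sink \cite{BS,BSnote} extended this semantics to belief and asked whether anything is lost by requiring the perspectives to determine the world. That requirement is called \emph{properness}, and they showed that for individual knowledge and belief it loses nothing: every relational model is a bounded morphic image of a proper one.

Their construction takes the correlations between perspectives as given. In distributed computing, where simplicial models originate, correlations have to be produced. A perspective is what an agent has seen during a protocol, and two perspectives constrain each other because messages were sent. This suggests a stronger form of their question. \emph{Which models can be simulated by a complex that the agents build themselves?}

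A small example shows the difficulty. Suppose $a$ and $b$ are each to hold a bit, the two bits are not both $1$, and neither agent is to know anything further. The model is a path with three facets:
\[
(a,1) \;\text{---}\; (b,0) \;\text{---}\; (a,0) \;\text{---}\; (b,1).
\]
An outside dealer could hand out these bits. But if $a$ acts as the dealer she will know $b$'s bit, and the resulting model is not bisimilar to the path. In fact no conversation between $a$ and $b$ will do. With a third agent the model can be built, even if that agent must end up knowing nothing about the bits. With four agents, if no \emph{pair} is to know more than the model says, it is again impossible.

These three facts are familiar in cryptography. Over private channels, anything can be generated securely provided no two coalitions together contain all the agents \cite{BGW,CCD,HM}. When two coalitions do contain everyone, a cut-and-paste argument rules out some targets \cite{CK,Kush}. To the best of our knowledge it has not been determined which targets remain possible in that case; see \cite{PP} and Section~\ref{sec:rel}.

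We prove that cut-and-paste is the only obstruction. Write $D_A$ for the distributed knowledge of a coalition $A$. Over pairwise private channels, a finite simplicial model can be built if and only if its frame validates
\[
D_A D_{A'}\varphi \leftrightarrow D_{A'} D_A \varphi
\]
for all listed coalitions $A,A'$ that together contain every agent. Theorem~\ref{thm:main} gives the corresponding criterion for every network of channels, including channels shared by many agents, and for all finite relational models, proper or not. The protocol never fails, and the number of messages is bounded independently of the model. Theorem~\ref{thm:prob} gives the probabilistic counterpart on connected networks, with conditional expectations in place of modalities.

The main step is a construction in finite group theory. The frame conditions yield permutations of the worlds, each belonging to a set of agents, such that permutations belonging to disjoint sets commute. We show that the agents can then sample an element of a suitable finite group so that each learns exactly one coset containing it.

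Section~\ref{sec:sem} defines protocols and their models. Section~\ref{sec:con} states the characterization and proves necessity. Section~\ref{sec:grp} contains the group construction and uses no logic. Section~\ref{sec:sac} proves sufficiency and draws the consequences for completeness. Section~\ref{sec:prob} treats probabilistic belief, and Section~\ref{sec:rel} discusses related and future work.

\section{Semantics for Communication} \label{sec:sem}

Let $Ag$ be a set of $n \geq 2$ agents. A \defin{relational model} is a tuple $\N = (W,(R_a)_{a \in Ag},(Q_a)_{a \in Ag},v)$, where $W$ is a nonempty set, $v$ is a valuation, each $R_a$ is an equivalence relation, and each $Q_a \subseteq R_a$ is serial and constant on $R_a$-classes. The relations $R_a$ and $Q_a$ interpret knowledge $K_a$ and belief $B_a$. Models are finite unless we say otherwise. For $A \subseteq Ag$, the relation $R_A = \bigcap_{a \in A} R_a$ interprets $D_A$; in particular $R_\emptyset = W \times W$. We write $w_a$ for the $R_a$-class of $w$, which is $a$'s \defin{perspective}, and $w_A$ for $(w_a)_{a \in A}$. The model is \defin{proper} if $R_{Ag}$ is the identity.

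A \defin{simplicial belief model} \cite{BS} consists of a complex $S$ in which every facet has exactly one node for each agent, a valuation on the facets, and a subcomplex $S_a$ for each agent. The facets of $S_a$ are facets of $S$, and every node of $a$ lies in one of them. We regard this as a proper relational model. Its worlds are the facets, $w R_a u$ means that $w$ and $u$ share their $a$-node, and $w Q_a u$ means that moreover $u \in S_a$.

Fix a family $\A$ of subsets of $Ag$, called \defin{coalitions}, containing $\emptyset$ and all singletons. The language $\Lang_{KB}(\A)$ has the modalities $K_a$ and $B_a$, and $D_A$ for $A \in \A$. A \defin{simulation} of $\N$ by a model $\M$ is a map $\rho$ from the worlds of $\M$ to those of $\N$ that preserves the truth values of atoms and satisfies
\[
\rho[R_A(r)] = R_A(\rho(r)) \quad (A \in \A), \qquad \rho[Q_a(r)] = Q_a(\rho(r)) \quad (a \in Ag)
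\]
at every world $r$. Thus $\rho$ is a bounded morphism, and it is surjective because $\emptyset \in \A$. It preserves all formulas of $\Lang_{KB}(\A)$, and continues to do so if common knowledge and common belief are added.

Fix also a \defin{network} $\C$, that is, a family of nonempty subsets of $Ag$ called \defin{channels}. A message on a channel is seen by exactly its members. We assume that every singleton is a channel; a message on $\{a\}$ is a private choice made by $a$.

A \defin{protocol} is a finite sequence of steps. Each step specifies a channel, a sender belonging to it, a finite set of messages, and a rule for the sender. The rule gives a probability distribution on the messages as a function of her \defin{view}, the list of all earlier messages on channels containing her. A \defin{run} is a sequence of messages, one for each step, that has positive probability.\footnote{Until Section~\ref{sec:prob} only the set of runs matters, so the rules may be read as nondeterministic. Any synchronous protocol with boundedly many rounds and finite message sets fits the definition, since silence can be treated as a message.}

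The \defin{protocol complex} has a node for each agent and each final view she has in some run, and a facet for each run. Distinct runs give distinct facets, since every message is seen by its sender. A \defin{protocol model} is a simplicial belief model on a protocol complex, with any valuation and any belief subcomplexes. We call $\N$ \defin{attainable} if some protocol model simulates it. In that case every agent can compute her perspective in $\N$, and no coalition knows more about the world than its perspectives in $\N$ reveal.

Because each agent has her own belief subcomplex, belief adds no further obstacle.

\begin{proposition} \label{pro:belief}
Suppose that $\rho$ maps the runs of a protocol to the worlds of $\N$, and that $\rho[R_A(r)] = R_A(\rho(r))$ for all runs $r$ and all $A \in \A$. Then $\N$ is attainable.
\end{proposition}

\begin{proof}
Pull back the valuation along $\rho$. Let the facets of $S_a$ be the runs $r$ with $\rho(r) Q_a \rho(r)$. Since $Q_a \subseteq R_a$ is constant on $R_a$-classes, we have $Q_a(w) = \{u \in R_a(w) : u Q_a u\}$. The hypothesis for $A = \{a\}$ therefore gives $\rho[Q_a(r)] = Q_a(\rho(r))$. This set is nonempty, so every node of $a$ lies in a facet of $S_a$.
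\end{proof}

Say that a step is \defin{inside} $Z \subseteq Ag$ if its channel is contained in $Z$. Two runs look the same to all agents outside $Z$ exactly when they differ only at steps inside $Z$. The next proposition is the standard cut-and-paste property of protocols.

\begin{proposition} \label{pro:paste}
Let $Z_1,\dots,Z_m$ be pairwise disjoint sets of agents. Conditional on the messages at the steps inside none of them, the $m$ blocks of messages inside $Z_1,\dots,Z_m$ are independent. In particular, given runs that agree at the steps inside none of the $Z_j$, we obtain a run by taking each block from any one of them.
\end{proposition}

\begin{proof}
The probability of a sequence of messages is a product with one factor for each agent, namely the product of the probabilities that her rules give to her own messages. This factor depends only on her final view. An agent belongs to at most one $Z_j$ and sees nothing inside the others. So once the remaining messages are fixed, each factor depends on at most one block.
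\end{proof}

\section{Connection to Relational Semantics} \label{sec:con}

A nonempty set $Z \subseteq Ag$ is \defin{connected} if any two of its members are linked by a chain of overlapping channels contained in $Z$. The \defin{zones} of a coalition $A$ are the maximal connected subsets of $Ag \setminus A$. They partition $Ag \setminus A$, and every channel that avoids $A$ is contained in one of them. Informally, a zone is a group whose members can talk among themselves without being overheard by $A$. By a \emph{zone}, without qualification, we mean a zone of some $A \in \A$.

In any model, put $T_Z = R_{Ag \setminus Z}$. Thus $w T_Z u$ says that only agents in $Z$ can distinguish $w$ from $u$. Consider the following conditions of \defin{splitting} and \defin{commutation}.
\begin{itemize}
\item[(S)] If $A \in \A$ has zones $Z_1,\dots,Z_m$, then $R_A = T_{Z_1} \circ \cdots \circ T_{Z_m}$.
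\item[(C)] If $Z$ and $Z'$ are disjoint zones, possibly of different coalitions, then $T_Z \circ T_{Z'} = T_{Z'} \circ T_Z$.
\end{itemize}
Given (C), the order in (S) does not matter. The empty composition is the identity, so if $Ag \in \A$, then the instance $A = Ag$ of (S) is exactly properness.

\begin{theorem} \label{thm:main}
For every network and every family of coalitions, a finite relational model is attainable if and only if it satisfies \textup{(S)} and \textup{(C)}. In that case a protocol with at most $n2^z$ steps suffices, where $z$ is the number of zones.
\end{theorem}

If every pair of agents is a channel, then every nonempty set is connected, and each coalition $A \neq Ag$ has the single zone $Ag \setminus A$. This gives the form stated in the introduction.

\begin{corollary} \label{cor:private}
Suppose every pair of agents is a channel. A finite simplicial belief model is attainable if and only if $R_A \circ R_{A'} = R_{A'} \circ R_A$ for all $A,A' \in \A$ with $A \cup A' = Ag$. If $Ag \notin \A$, the same holds for all finite relational models.
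\end{corollary}

The criterion leaves many models attainable even when \emph{every} set of agents is a coalition. For example, suppose each agent's nodes carry a Mal'tsev operation, that is, an operation with $f(x,y,y) = f(y,y,x) = x$. Suppose also that the set of facets is closed under applying these operations coordinatewise. If $Z$ and $Z'$ are disjoint and $w \,T_Z\, u \,T_{Z'}\, w'$, then $w \,T_{Z'}\, f(w,u,w') \,T_Z\, w'$. So all such finite complexes are attainable over private channels.

We prove necessity now, and sufficiency in Section~\ref{sec:sac}.

\begin{proposition} \label{pro:nec}
Every attainable model satisfies \textup{(S)} and \textup{(C)}.
\end{proposition}

\begin{proof}
Let $\rho$ be a simulation by a protocol model. The perspective $\rho(r)_a$ depends only on $a$'s view in $r$, so $\rho$ preserves $T_Z$ for every set $Z$.

For (S), the inclusion from right to left is clear. Let $w R_A w'$, and take any run $r$ with $\rho(r) = w$. There is a run $r'$ with $r R_A r'$ and $\rho(r') = w'$. These runs differ only inside the zones $Z_1,\dots,Z_m$ of $A$. Let $r_j$ follow $r'$ inside $Z_1,\dots,Z_j$ and follow $r$ elsewhere. By Proposition~\ref{pro:paste}, each $r_j$ is a run. We have $r_0 = r$, $r_m = r'$, and $\rho(r_{j-1}) \,T_{Z_j}\, \rho(r_j)$, which proves (S).

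Suppose in addition that $w T_{Z_1} w'$. Then $\rho(r_1)$ gives every agent the same perspective as $w'$ does: agents in $Z_1$ have their views from $r'$, and the others have their views from $r$. Since the zones can be listed in any order, we have the following lifting property for every zone $Z$:
\begin{equation} \label{eq:lift}
\text{if } \rho(r) \,T_Z\, w', \text{ then some run } s \text{ satisfies } r \,T_Z\, s \text{ and } \rho(s) \,R_{Ag}\, w'.
\end{equation}

Now let $Z,Z'$ be disjoint zones, and let $w \,T_Z\, u \,T_{Z'}\, w'$. Two applications of \eqref{eq:lift} give runs $r \,T_Z\, s \,T_{Z'}\, r'$ with $\rho(r) = w$ and $\rho(r') R_{Ag} w'$. Let $s'$ follow $r'$ inside $Z'$ and follow $r$ elsewhere. This is a run by Proposition~\ref{pro:paste}, and $r \,T_{Z'}\, s' \,T_Z\, r'$. Hence $w \,T_{Z'}\, \rho(s') \,T_Z\, w'$. The other inclusion in (C) follows by symmetry.
\end{proof}

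\section{Commuting Permutations} \label{sec:grp}

This section concerns only protocols and finite groups. Permutations act on the right.

\begin{theorem} \label{thm:group}
Let $X$ and $\Omega$ be finite sets. For each $x \in X$, let $Z_x$ be a connected set of agents and $\sigma_x$ a permutation of $\Omega$. Suppose that $\sigma_x$ and $\sigma_y$ commute whenever $Z_x \cap Z_y = \emptyset$. Then there are a finite group $G$, generated by elements $\hat{x}$ for $x \in X$, and a protocol with at most $n(2^{|X|}-1)$ steps, such that:
\begin{enumerate}
\item $G$ acts on $\Omega$, with $\hat{x}$ acting as $\sigma_x$;
\item the runs correspond bijectively to the elements of $G$ and are equally likely;
\item for every $A \subseteq Ag$, two runs $g,g'$ look the same to all members of $A$ if and only if $g' \in gG[A]$, where
\[
G[A] = \langle \hat{x} : Z_x \cap A = \emptyset \rangle.
\]
\end{enumerate}
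\end{theorem}

We begin with the group. It records the value of a word in the $\sigma_x$ together with the values obtained by deleting any set of letters from it. Take a product of copies of $\Sym(\Omega)$ indexed by the subsets $\alpha \subseteq X$, and write $g^\alpha$ for the $\alpha$-coordinate of $g$. Put
\[
\hat{x}^{\alpha} = \begin{cases} \sigma_x & \text{if } x \in \alpha,\\ 1 & \text{otherwise.} \end{cases}
\]
Let $G$ be the subgroup generated by the $\hat{x}$, acting on $\Omega$ through the coordinate $X$. This gives (1).

For $\beta \subseteq X$, let $G_\beta = \langle \hat{x} : x \in \beta \rangle$. The formula $\theta_\beta(g)^\alpha = g^{\alpha \cap \beta}$ defines an endomorphism of the product. It fixes $\hat{x}$ for $x \in \beta$ and sends the other generators to $1$. So $\theta_\beta$ maps $G$ onto $G_\beta$, and an element of $G$ lies in $G_\beta$ exactly when $\theta_\beta$ fixes it. Since $\theta_\beta \theta_\gamma = \theta_{\beta \cap \gamma}$, it follows that
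\begin{equation} \label{eq:cap}
G_\beta \cap G_\gamma = G_{\beta \cap \gamma}.
\end{equation}

The agents will generate an element of $G$ one coordinate at a time, without necessarily learning any of the coordinates. List the subsets of $X$ as $\alpha_0 = \emptyset,\alpha_1,\dots,\alpha_M$, in order of nondecreasing size, and put
\[
J_t = \{g \in G : g^{\alpha_s} = 1 \text{ for all } s \leq t\}.
\]
These are normal subgroups, with $G = J_0 \supseteq J_1 \supseteq \cdots \supseteq J_M = \{1\}$. Call a nonempty set $\alpha \subseteq X$ \defin{linked} if it cannot be partitioned into two nonempty parts $\alpha',\alpha''$ such that $Z_x \cap Z_y = \emptyset$ for all $x \in \alpha'$ and $y \in \alpha''$.

\begin{lemma} \label{lem:layers}
Let $t \geq 1$, $\alpha = \alpha_t$, and $\beta \subseteq X$.
\begin{enumerate}
\item[(a)] If $\alpha \subseteq \beta$, then $G_\beta J_{t-1} = G_\beta J_t$.
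\item[(b)] If $\alpha \not\subseteq \beta$, then $G_\beta J_t \cap J_{t-1} = J_t$.
\item[(c)] If $\alpha$ is not linked, then $J_{t-1} = J_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h \in J_{t-1}$. For $s < t$, the set $\alpha \cap \alpha_s$ occurs no later than $\alpha_s$ in the list, so $\theta_\alpha(h)^{\alpha_s} = 1 = h^{\alpha_s}$. Also $\theta_\alpha(h)^\alpha = h^\alpha$. Hence $h \in \theta_\alpha(h) J_t \subseteq G_\beta J_t$.

(b) Suppose $kh \in J_{t-1}$, with $k \in G_\beta$ and $h \in J_t$. Then $k \in J_{t-1}$. As $\alpha \cap \beta$ is a proper subset of $\alpha$, we have $k^\alpha = k^{\alpha \cap \beta} = 1$. So $k \in J_t$, and therefore $kh \in J_t$.

(c) Take a partition $\alpha',\alpha''$ as in the definition. The homomorphisms $h \mapsto h^{\alpha'}$ and $h \mapsto h^{\alpha''}$ on $G$ have commuting images, so their pointwise product is a homomorphism. It agrees with $h \mapsto h^\alpha$ on the generators. Thus $h^\alpha = h^{\alpha'} h^{\alpha''}$ for all $h \in G$, and this equals $1$ when $h \in J_{t-1}$.
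\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
For a channel $c$ and an element $g \in G$, put
\[
\beta(c) = \{x \in X : c \not\subseteq Z_x\}, \qquad C_t(c) = g\,G_{\beta(c)} J_t.
\]
We abbreviate $\{a\}$ to $a$. The coset $C_t(c)$ depends only on $gJ_t$. If $a \in c$, then $\beta(a) \subseteq \beta(c)$, and so
\begin{equation} \label{eq:det}
C_t(a) \text{ determines } C_s(c) \text{ whenever } a \in c \text{ and } s \leq t.
\end{equation}

The protocol has stages $1,\dots,M$. We maintain the following invariant after stage $t$.
\begin{itemize}
\item The partial runs correspond bijectively to the cosets $gJ_t$ and are equally likely.
\item In the partial run $gJ_t$, every message sent on a channel $c$ at a stage $s \leq t$ is $C_s(c)$.
\item Every agent $a$ can compute $C_t(a)$ from her view.
\end{itemize}
This holds for $t = 0$, when all the cosets equal $G$. Suppose it holds for $t-1$, and let $\alpha = \alpha_t$. If $\alpha$ is not linked, nothing is sent, and the invariant persists by Lemma~\ref{lem:layers}(c).

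Suppose $\alpha$ is linked, and let $U = \bigcup_{x \in \alpha} Z_x$. For an agent $a \notin U$ we have $\alpha \subseteq \beta(a)$. So $C_t(a) = C_{t-1}(a)$ by Lemma~\ref{lem:layers}(a), and she need do nothing. Call a channel \emph{usable} if it is contained in $Z_x$ for some $x \in \alpha$. For a usable channel $c$ we have $\alpha \not\subseteq \beta(c)$, so Lemma~\ref{lem:layers}(b) applies to $\beta(c)$.

\emph{One agent chooses.} Fix $a_0 \in U$ and write $\beta = \beta(a_0)$. On the channel $\{a_0\}$, which is usable, she chooses uniformly a left coset of $G_\beta J_t$ contained in $C_{t-1}(a_0)$. Let the partial run so far be $gJ_{t-1}$. We claim that the map
\[
ghJ_t \longmapsto gh\,G_\beta J_t \qquad (h \in J_{t-1})
\]
is a bijection from the cosets of $J_t$ in $gJ_{t-1}$ to her possible choices. It is surjective because $C_{t-1}(a_0) = gJ_{t-1}G_\beta$, and it is injective by Lemma~\ref{lem:layers}(b). Her choice therefore selects a uniformly random coset of $J_t$ inside $gJ_{t-1}$, although she need not know which one. Rename $g$ so that this coset is $gJ_t$. Her message is then $C_t(a_0)$.

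\emph{The choice is passed on.} Suppose a member of a usable channel $c$ has computed her new coset. By \eqref{eq:det} she can send $C_t(c)$ on $c$. Every $b \in c$ can then compute his own new coset, because
\begin{equation} \label{eq:meet}
C_t(b) = C_{t-1}(b) \cap C_t(c).
\end{equation}
The inclusion from left to right is clear. Conversely, suppose that $kh \in G_{\beta(c)} J_t$, with $k \in G_{\beta(b)}$ and $h \in J_{t-1}$. Since $k \in G_{\beta(c)}$, we have $h \in G_{\beta(c)} J_t \cap J_{t-1} = J_t$. Thus $kh \in G_{\beta(b)} J_t$, which proves \eqref{eq:meet}.

Each $Z_x$ is connected and $\alpha$ is linked, so the usable channels connect $U$. Hence a fixed schedule of at most $n-1$ such messages reaches all of $U$. These messages involve no further choices, so the invariant is restored.

After stage $M = 2^{|X|}-1$ we have (2). By the invariant and \eqref{eq:det}, the view of $a$ in the run $g$ determines, and is determined by, the coset $gG_{\beta(a)}$. Now (3) follows from \eqref{eq:cap}.
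\end{proof}

\section{Attainability and Completeness} \label{sec:sac}

To apply Theorem~\ref{thm:group} we must turn commuting relations into commuting permutations. This is where the simplicial description of worlds is useful. In a proper model a world is its tuple of perspectives, so a change made in one zone can be repeated identically after a change made in another.

\begin{lemma} \label{lem:perm}
Let $\N$ be a finite proper model satisfying \textup{(C)}. There are permutations $\sigma_Z$ of $W$, one for each zone, such that the orbits of $\sigma_Z$ are the $T_Z$-classes, and $\sigma_Z$ commutes with $\sigma_{Z'}$ whenever $Z \cap Z' = \emptyset$.
\end{lemma}

\begin{proof}
Let $O_Z(w) = \{u_Z : u \,T_Z\, w\}$ be the set of options for $Z$ at $w$. For each zone $Z$ and each set $O$ of this form, fix a permutation of $O$ with a single orbit. Obtain $w\sigma_Z$ from $w$ by applying to $w_Z$ the permutation fixed for $O_Z(w)$, leaving the other perspectives unchanged. The orbits of $\sigma_Z$ are then the $T_Z$-classes.

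Let $Z'$ be a zone disjoint from $Z$, and suppose $w T_{Z'} w'$. If $u T_Z w$, then (C) gives a world $u'$ with $u \,T_{Z'}\, u' \,T_Z\, w'$, and $u'_Z = u_Z$. Thus $O_Z(w) \subseteq O_Z(w')$, and equality follows by symmetry. Also $w_Z = w'_Z$. So $\sigma_Z$ makes the same change at $w$ and at $w'$. The same is true with $Z$ and $Z'$ exchanged, and hence the two permutations commute.
\end{proof}

\begin{proposition} \label{pro:uniform}
Let $\N$ be a finite proper model satisfying \textup{(S)} and \textup{(C)}. There are a protocol with at most $n(2^z-1)$ steps and a map $\rho$ from its runs to $W$ with the following property. For every run $r$ and every $A \in \A$, the distribution of $\rho$, conditional on the views of $A$ in $r$, is uniform on $R_A(\rho(r))$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:group} with $\Omega = W$, with $X$ the set of zones, and with the permutations of Lemma~\ref{lem:perm}. Fix $w^0 \in W$ and put $\rho(g) = w^0 g$.

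Let $A \in \A$. Every generator of $G[A]$ preserves the perspectives of the members of $A$. Among these generators are those for the zones of $A$, so by (S) the orbits of $G[A]$ on $W$ are exactly the $R_A$-classes. Conditional on the views of $A$ in $g$, the run is $gh$ with $h$ uniform in $G[A]$. Its image $\rho(g)h$ is uniform on the orbit of $\rho(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is Proposition~\ref{pro:nec}. For proper models, sufficiency follows from Propositions~\ref{pro:uniform} and~\ref{pro:belief}.

Suppose $\N$ satisfies (S) and (C) but is not proper. Then $Ag \notin \A$. Let $\bar{W} = W/R_{Ag}$, with the induced relations $R_a$. This frame is proper, and each $R_A$ on $W$ is the preimage of the corresponding relation on $\bar{W}$. So $\bar{W}$ also satisfies (S) and (C). Proposition~\ref{pro:uniform}, which uses only the relations $R_a$, gives a protocol and a map $\bar{\rho}$ onto $\bar{W}$.

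We recover the world by a variant of the modular shift in \cite{BS}. Add $n$ steps, in which each agent $a$ privately and uniformly chooses $s_a \in \mathbb{Z}/|W|\mathbb{Z}$. For each class $e \in \bar{W}$, fix a surjection $f_e \colon \mathbb{Z}/|W|\mathbb{Z} \to e$, and put
\[
\rho(r,s) = f_{\bar{\rho}(r)}\Big(\sum_{a \in Ag} s_a\Big).
\]
Clearly $\rho$ preserves each $R_A$. Conversely, let $A \in \A$ and $\rho(r,s) R_A w'$. There is a run $r'$ with $r R_A r'$ such that $\bar{\rho}(r')$ is the class of $w'$. By changing $s_b$ for one agent $b \notin A$, we obtain $s'$ with $\rho(r',s') = w'$. So Proposition~\ref{pro:belief} applies. The protocol has at most $n2^z$ steps.
\end{proof}

Every protocol model simulates itself, and so satisfies (S) and (C). Theorem~\ref{thm:main} therefore gives a relational description of the logic of any network.

\begin{corollary} \label{cor:logic}
A formula of $\Lang_{KB}(\A)$ is valid in all protocol models if and only if it is valid in all finite relational models satisfying \textup{(S)} and \textup{(C)}.
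\end{corollary}

\begin{corollary} \label{cor:all}
Every finite relational model is attainable if and only if $Ag \notin \A$ and any two zones intersect.
\end{corollary}

\begin{proof}
Under these conditions every coalition has exactly one zone, so (S) and (C) hold trivially. If $Ag \in \A$, then no improper model is attainable. If $Z$ and $Z'$ are disjoint zones, take the model of Section~\ref{sec:int} with $a \in Z$ and $b \in Z'$, giving every other agent a single perspective. There $T_Z = R_b$ and $T_{Z'} = R_a$, and these do not commute.
\end{proof}

Let \full\ be the system of \cite{BS}, in the language with only the modalities $K_a$ and $B_a$. It combines \textsf{S5} for knowledge and \textsf{KD45} for belief with the schemes $K_a\varphi \to B_a\varphi$, $B_a\varphi \to K_aB_a\varphi$, and $\lnot B_a\varphi \to K_a\lnot B_a\varphi$. It is sound for relational models, and each non-theorem fails in a possibly infinite one, the canonical model \cite{BS}.

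\begin{theorem} \label{thm:comp}
The theorems of \textup{\full} are exactly the formulas of its language valid in all protocol models over $\C$ if and only if $n \geq 3$ and $Ag \setminus \{a\}$ is connected for every agent $a$.
\end{theorem}

\begin{proof}
Let $\A$ consist of $\emptyset$ and the singletons. Under the stated conditions the zones are $Ag$ and the sets $Ag \setminus \{a\}$, and any two intersect. By Corollary~\ref{cor:all} it remains to refute each non-theorem in a finite model.

This is a standard filtration. Identify each world of the canonical model with the set of subformulas of the non-theorem that are true there. Put $s R_a t$ if $s$ and $t$ contain the same formulas of the forms $K_a\psi$ and $B_a\psi$. Put $s Q_a t$ if, in addition, $\psi \in t$ whenever $B_a\psi \in s$. These relations contain the images of the canonical ones, and every successor of $s$ contains $\psi$ when $s$ contains the corresponding $K_a\psi$ or $B_a\psi$. So the subformulas keep their truth values. Each $R_a$ is an equivalence relation, and each $Q_a \subseteq R_a$ is serial and constant on its classes.

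Conversely, if $Ag = \{a,b\}$, then Proposition~\ref{pro:paste} makes $K_aK_bp \to K_bK_ap$ valid in protocol models. This formula can be refuted on the path of Section~\ref{sec:int}. If $b$ and $c$ lie in different zones of $\{a\}$, the same proposition validates
\[
(\hat{K}_aK_bp \wedge \hat{K}_aK_cq) \to \hat{K}_a(p \wedge q),
\]
where $\hat{K}_a = \lnot K_a \lnot$. This can be refuted on two worlds that $b$ and $c$ can distinguish and $a$ cannot.
\end{proof}

\section{Probabilistic Belief} \label{sec:prob}

We now require that coalitions also have the right degrees of belief. Throughout this section $Ag$ is connected. Let $\mu$ be a probability distribution on tuples $w = (w_a)_{a \in Ag}$ with entries in finite sets. Its support $W$ is a proper frame, in which $R_a$ is agreement on the $a$-entry.

Give each agent in a protocol an output that is a function of her view, and let $\rho$ be the tuple of outputs. For $A \in \A$, consider the total variation distance between the distribution of $\rho$ conditional on the views of $A$ and the distribution $\mu(\,\cdot \mid w_A = \rho_A)$. We count this distance as $1$ if the latter is undefined. The protocol \defin{samples $\mu$ with error $\varepsilon$} if, for every $A \in \A$, the expected distance is at most $\varepsilon$. For $A = \emptyset$ this says that the output is nearly distributed as $\mu$. For the other coalitions it says that their views tell them almost nothing beyond their outputs. This is the usual requirement of statistical security against passive coalitions.

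For a function $f$ on $W$, let $E_Zf$ be its conditional expectation under $\mu$ given $w_{Ag \setminus Z}$. The conditions of Section~\ref{sec:con} have the following counterparts.
\begin{itemize}
\item[(S$_\mu$)] If $A \in \A$ has zones $Z_1,\dots,Z_m$, then $w_{Z_1},\dots,w_{Z_m}$ are independent given $w_A$.
\item[(C$_\mu$)] If $Z$ and $Z'$ are disjoint zones, then $E_ZE_{Z'} = E_{Z'}E_Z$.
\end{itemize}
Over pairwise private channels (S$_\mu$) is vacuous. Condition (C$_\mu$) then says that whenever two coalitions together contain everyone, the order in which their expectations are iterated does not matter.

\begin{theorem} \label{thm:prob}
On a connected network, a finite distribution $\mu$ can be sampled with error $\varepsilon$ for every $\varepsilon > 0$ if and only if it satisfies \textup{(S$_\mu$)} and \textup{(C$_\mu$)}. If it satisfies these conditions and is uniform on its support, it can be sampled with error $0$.
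\end{theorem}

\begin{proof}
\emph{Necessity.} Consider a protocol with error $\varepsilon$. Fix $A \in \A$ and a value of $w_A$ of positive probability. For small $\varepsilon$, the output $\rho_A$ takes this value with probability bounded away from $0$. So some joint view of $A$ gives a conditional distribution within $O(\varepsilon)$ of $\mu(\,\cdot \mid w_A)$. Given that view, the outputs of the zones of $A$ are independent, by Proposition~\ref{pro:paste}. A limit of product distributions is a product distribution, so (S$_\mu$) holds.

For functions of the run, let $\tilde{E}_Z$ be conditional expectation given the views of all agents outside $Z$. Let $Z$ be a zone of $A$. By Proposition~\ref{pro:paste}, the distribution of $\rho_Z$ given all views outside $Z$ equals its distribution given the views of $A$. By (S$_\mu$), the distribution of $w_Z$ given $w_{Ag \setminus Z}$ equals its distribution given $w_A$. Extend functions on $W$ by zero. It follows that for $|f| \leq 1$,
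\[
\big\| \tilde{E}_Z(f \circ \rho) - (E_Zf) \circ \rho \big\|_1 \leq 3\varepsilon,
\]
where $\|\cdot\|_1$ is expected absolute value. Here $2\varepsilon$ comes from the error for $A$, and $\varepsilon$ from the event $\rho \notin W$. The operators $\tilde{E}_Z$ do not increase $\|\cdot\|_1$, and those for disjoint sets commute by Proposition~\ref{pro:paste}. Hence for disjoint zones,
\[
\big\| (E_ZE_{Z'}f - E_{Z'}E_Zf) \circ \rho \big\|_1 \leq 12\varepsilon.
\]
Letting $\varepsilon \to 0$ gives (C$_\mu$).

\medskip
\emph{Sufficiency.} Condition (S$_\mu$) gives (S) for $W$. The matrix of $E_Z$ is nonnegative and has support $T_Z$, so (C$_\mu$) gives (C). If $\mu$ is uniform, Proposition~\ref{pro:uniform} now samples it with error $0$.

In general, we give the agents additive shares of $\ell(w) = \log\mu(w)$ and let them reweight the outcome locally. This takes four steps.

\medskip
\emph{Step 1: $\ell$ is additive across disjoint zones.} Let $Z,Z'$ be disjoint zones. The commuting orthogonal projections $E_Z$ and $E_{Z'}$ of $L^2(\mu)$ have as their product the projection onto the intersection of their ranges. This is conditional expectation given the class of the equivalence relation $T_Z \circ T_{Z'}$. Let $Y$ be such a class, and let $u \in Y$. Since $T_Z(u) \cap T_{Z'}(u) = \{u\}$, comparing diagonal matrix entries gives
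\[
\frac{\mu(u)^2}{\mu(T_Z(u))\,\mu(T_{Z'}(u))} = \frac{\mu(u)}{\mu(Y)}.
\]
Thus on $Y$, the function $\ell$ is the sum of a function of the $T_Z$-class and a function of the $T_{Z'}$-class. For the permutations of Lemma~\ref{lem:perm}, it follows that
\begin{equation} \label{eq:add}
\ell(w\sigma_{Z'}\sigma_Z) - \ell(w\sigma_{Z'}) = \ell(w\sigma_Z) - \ell(w).
\end{equation}

\medskip
\emph{Step 2: sampling the shares.} We may assume $|W| > 1$. The numbers $\ell(w)$ generate a subgroup $\Lambda$ of $\mathbb{R}$ isomorphic to $\mathbb{Z}^d$ for some $d \geq 1$. Fix a basis, let $\|\cdot\|$ be the maximum norm in that basis, and put $\delta = 2\max_w \|\ell(w)\|$. Take a large integer $k$, let $q = nk + \delta + 1$, and define
\[
\Omega = \Big\{ (w,\lambda) \in W \times (\Lambda/q\Lambda)^{Ag} : \sum_{a} \lambda_a \equiv \ell(w) \pmod{q\Lambda} \Big\}.
\]
For each zone $Z$ choose an agent $a_Z \in Z$. Let $\tau_Z$ be the permutation of $\Omega$ that replaces $w$ by $w\sigma_Z$ and adds $\ell(w\sigma_Z) - \ell(w)$ to $\lambda_{a_Z}$. By \eqref{eq:add}, the permutations for disjoint zones commute. Add one more permutation, with a single orbit on $\Omega$, and assign to it the connected set $Ag$. It need not commute with anything.

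Apply Theorem~\ref{thm:group} and fix $\omega \in \Omega$. The run $g$ produces the state $\omega g = (w,\lambda)$, which is uniform on $\Omega$. Agent $a$ can compute $w_a$ and $\lambda_a$, because the generators of $G[\{a\}]$ do not change them.

\medskip
\emph{Step 3: reweighting.} If $\lambda_a$ has no representative of norm at most $k$, agent $a$ rejects. Otherwise the representative $\bar{\lambda}_a \in \Lambda \subseteq \mathbb{R}$ is unique, and she accepts with probability $\exp(\bar{\lambda}_a - \kappa)$. Here $\kappa$ is the largest element of $\Lambda$ of norm at most $k$. These decisions are relayed to everyone. Call the whole procedure a \emph{trial}, and call it \emph{successful} if all agents accept.

If all the representatives exist, then $\sum_a \bar{\lambda}_a - \ell(w)$ lies in $q\Lambda$ and has norm less than $q$, so it is zero. The probability of success is then $e^{-n\kappa}\mu(w)$. Conditional on success, therefore, $g$ has weight proportional to $\mu(w)$ if all the representatives exist, and weight $0$ otherwise.

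Call a state \emph{deep} if $\|\bar{\lambda}_a\| \leq k - \delta$ for all $a$. For each $w$, there are $\Theta(k^{d(n-1)})$ tuples of representatives with sum $\ell(w)$. Only $O(k^{d(n-1)-1})$ of them fail to be deep: one coordinate of some share must take one of boundedly many values, and another agent's share is determined by the rest. So success has positive probability, and conditional on success the state is deep with probability $1 - O(1/k)$.

\medskip
\emph{Step 4: the error.} Fix $A \in \A$, with zones $Z_1,\dots,Z_m$, and let $H \subseteq G[A]$ be the subgroup generated by the generators for these zones. Each element of $H$ acts as $\tau_{Z_1}^{j_1} \cdots \tau_{Z_m}^{j_m}$. By telescoping, it changes each share by an element of norm at most $\delta$. So if $\omega g = (w,\lambda)$ is deep, all the representatives exist throughout the coset $gH$.

By (S), the group $H$ acts transitively on $R_A(w)$, so $gH$ maps onto $R_A(w)$ with fibres of equal size. Conditional on success and on such a coset, the world is therefore distributed exactly as $\mu(\,\cdot \mid w_A)$. The set of elements of $G$ compatible with a joint view of $A$ is a union of cosets of $H$, all with the same $w_A$. By convexity of total variation distance, the expected distance for $A$ in a successful trial is $O(1/k)$.

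Finally, run many independent trials. Each agent outputs her $w_a$ from the first successful trial, or a fixed default if there is none. Conditional on all the decisions to accept or reject, the trials remain independent, so the other trials reveal nothing about the output. The error is at most $O(1/k)$ plus the probability that every trial fails. Choose $k$ first and then the number of trials.
\end{proof}

\section{Related and Future Work} \label{sec:rel}

Bjorndahl and Sink \cite{BS,BSnote} showed that worlds can always be reduced to perspectives. Theorem~\ref{thm:main} says when, for finite models, the perspectives can in turn be reduced to records of communication. Simplicial action models \cite{GLR,KaSC,Sink} describe the effects of communication on a complex, and van Ditmarsch and Kooi \cite{vDK} showed that event models with factual change can carry one finite model to another. An event model, however, stipulates what each agent observes, and so may act as a dealer. Lomuscio, van der Meyden and Ryan \cite{LMR} studied the extra validities that arise from independent local states and broadcast. In game theory, the replacement of a mediator by conversation is studied by Forges \cite{Forges}, among others.

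The closest results are cryptographic. For pairwise private channels, the positive half of Corollary~\ref{cor:all} follows from the completeness theorems of Ben-Or, Goldwasser and Wigderson \cite{BGW} and Chaum, Cr\'epeau and Damg{\aa}rd \cite{CCD}, as extended to general coalitions by Hirt and Maurer \cite{HM}. We claim no novelty for that case beyond the proof. Our necessity arguments are versions of the partition argument of Chor and Kushilevitz \cite{CK}. Two-party sampling is also well understood; see Wolf and Wullschleger \cite{WW}. Prabhakaran and Prabhakaran \cite{PP} characterized multi-party sampling by public discussion. For private channels, they reduced a more general question to the problem of characterizing sampling without any setup. What we believe to be new is the sufficiency in Theorems~\ref{thm:main} and~\ref{thm:prob} for arbitrary coalitions and networks, which gives such a characterization for statistical security.

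The ingredients of Section~\ref{sec:grp} also have precedents. Agarwal, Anand and Prabhakaran \cite{AAP} use systems of commuting permutations to study the secure aggregation of private inputs. Canavoi and Otto \cite{CO} cover epistemic models by structures whose equivalence classes are cosets. Groups in which the deletion of generators is a well-defined retraction appear in \cite{ABJLMS,ABO}, and our $G$ is the standard way to obtain one. Our contribution is the observation, expressed in \eqref{eq:meet}, that the cosets of such a group can be sampled by passing messages.

Several questions remain. First, our agents start with no information. If they start with private inputs that the outcome must respect, there are further obstructions, already for two agents \cite{Kush}. Chor and Ishai \cite{CI} showed that with inputs, arguments by partition do not settle the multi-party case. Characterizing the attainable \emph{updates} is therefore a harder problem, which we do not solve.

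Second, the agents are synchronous and follow the protocol, and we have not tried to make the protocol efficient in the number of agents. Third, we do not know whether every rational distribution satisfying (S$_\mu$) and (C$_\mu$) can be sampled with error $0$.

Finally, the belief subcomplexes in Proposition~\ref{pro:belief} are pulled back from the target model. One could instead require each agent's beliefs to arise from her assumptions about how the others behave. It would be interesting to know which models remain attainable under that requirement.

\end{document}
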